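# Class Size Needed to Learn From Noninvertible Instructors in Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A calibrated sensor can train an arbitrary new sensor only if its confusion matrix has full column rank, which requires as many labels as there are states. This paper determines how many new sensors must be trained together to remove that requirement. With $L$ states and $r$ labels, almost every instructor can train every class of $O(\lceil L/r\rceil)$ sensors, provided that each sensor responds differently to different states. No instructor can do so with fewer than $2L/r-1$ sensors, while Kruskal-type theorems ask for $2L-r$. For several instructors, the same law holds up to a logarithmic factor, with $r$ equal to the product of their numbers of labels. Two instructors of unknown performance achieve the same order as one calibrated instructor, whereas a single one needs at least $L$ sensors. With calibrated instructors, a recursive density estimator attains the convergence rate of learning from true labels.**

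***Index Terms*— Identifiability, label noise, latent class models, sequential learning, tensor decomposition.**

## I. Introduction

A sensor added to a network is of little use until its measurement model, the law of its reading in each state, is known. Virani, Phoha, and Ray [1] proposed to learn this model from the noisy labels of sensors already in service, called instructors. They showed that a new sensor, called a student, can be trained when the stacked confusion matrices of the instructors have full column rank. This paper concerns instructors that fail this test, possibly by a wide margin.

### A. Motivation

A camera may report a few coarse categories, while the geophones around it must distinguish many kinds of target. The camera cannot train one geophone. Geophones are installed in batches, however, and each carries information about the state seen by the others. The question is how large such a class must be.

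The answer should cover every class, not merely almost every class. The students' models are unknown at deployment, and sensors of one type may have identical or closely related models. The instructors, in contrast, are fixed beforehand. We therefore seek one instructor that works for all students, including those chosen adversarially for it.

### B. Prior Work

The observations form a mixture of $L$ product distributions. Without an instructor, $2L-1$ sensors that each separate the states are sufficient for identifiability and, in the worst case, necessary [2]–[4]. Gordon *et al.* [5] give near-optimal sample complexity at this threshold, and [6] treats identical nonparametric sensors. With an instructor of Kruskal rank $r$, the criterion of [2], [3] lowers the requirement to $2L-r$. Lovitz and Petrov [7] generalize that criterion, and [8] gives conditions for decompositions with one known factor. Section IV shows that no criterion based only on ranks of column sets of the individual factors can go below $L-r+1$.

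When all sensors are generic, far fewer are needed [9], [10]; for example, $2\lceil\log_2L\rceil+1$ binary sensors suffice [9]. These results exclude a null set of students, which contains the classes of identical binary sensors.

The proofs use three classical ideas: dimension counting for generic injectivity, as in phase retrieval [11]; Kronecker's reduction of a matrix pencil [12]; and Terracini's tangent-space method [13]. The kernel recursion is adapted from [1], [14].

### C. Contributions

The main finding is that labels and students combine multiplicatively. For almost all instructors, the numbers of students are as follows.

| Instructors | Necessary | Sufficient |
|---|---|---|
| One, calibrated, $r$ labels | $2L/r-1$ | $256\lceil L/(r-1)\rceil$ |
| Several, calibrated, $r=\prod_s r_s$ | $2L/r-1$ | $O(\lceil L/r\rceil\log L)$ |
| Two, uncalibrated, $r$ labels each | $2L/r-1$ | $512\lceil L/(r-1)\rceil$ |
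| One, uncalibrated, $r\le L$ labels | $L$ | $2L-r$, by [3] |

Thus, up to a logarithmic factor, each additional calibrated binary instructor halves the required class. The prior on the states is unknown throughout. Constants have not been optimized.

## II. Learning Problem Formulation

The state $X$ takes values in $[L]=\{1,\dots,L\}$, $L\ge2$, with prior $w$. Instructor $s\in[M]$ reports one of $r_s\ge2$ labels according to a column-stochastic matrix $\mathbf C^s$ with columns $c^s_x$. Put

$$r=\prod_s r_s,\qquad \rho=\sum_s(r_s-1),\qquad c_x=c_x^1\otimes\cdots\otimes c_x^M .$$

Let $\mathbf C$ be the $r\times L$ matrix with columns $c_x$. Let $\mathbf G$ be the $\rho\times L$ matrix that stacks the first $r_s-1$ rows of each $\mathbf C^s$. Rows of $\mathbf C^s$ are sums of rows of $\mathbf C$, so $\ker\mathbf C$ is contained in every $\ker\mathbf C^s$ and in $\ker\mathbf G$.

Student $i\in[m]$ observes $Y_i$, in an arbitrary measurable space, with law $p_{ix}$ in state $x$. All sensors are conditionally independent given $X$, so one observation has the law

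$$\sum_{x=1}^L w_x\,c_x\otimes p_{1x}\otimes\cdots\otimes p_{mx}.\tag{1}$$

*Assumption 1 (Students):* All $w_x$ are positive, and for each $i$ the laws $p_{i1},\dots,p_{iL}$ are pairwise distinct.

*Assumption 2 (Instructors):* The entries of $\mathbf G$ are algebraically independent over $\mathbb Q$.

Assumption 2 holds outside a Lebesgue null set. It is in force throughout Section III unless stated otherwise. The *class size* $m^\star$ is the least $m\ge1$ such that, for the given $\mathbf C$, any two models $(w,p)$ that satisfy Assumption 1 and have the same law (1) are equal.

## III. Technical Approach

Two competing models produce a subspace of $\ker\mathbf G$. If its dimension is $u$, then at least $\rho u$ real parameters are needed to describe it. This alone proves little, because the two models have about $2mL$ parameters. The main step is to show that, on average over large subclasses, $O(Lu/m)$ parameters suffice. The facts about fields used below are stated in the Appendix.

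### A. Relation Between Competing Models

Fix $t\in\{0,1\}$ and let $R=\mathbb R[\varepsilon]/(\varepsilon^2-t\varepsilon)$. The case $t=1$ encodes two models, and $t=0$ encodes a model with an infinitesimal perturbation. For $\xi=a+\delta\varepsilon$, write $\xi^-=a$, $\xi^+=a+t\delta$, and $D\xi=\delta$. The maps $\xi\mapsto\xi^\pm$ are algebra homomorphisms, $\xi$ is invertible exactly when $\xi^-\xi^+\ne0$, and

$$D(\xi\eta)=\xi^-D\eta+\eta^+D\xi.\tag{2}$$

A *configuration* consists of invertible $\omega_x\in R$ and points $\zeta_x=(\zeta_{1x},\dots,\zeta_{mx})\in R^m$, $x\in[L]$, such that $x\mapsto\zeta_{ix}^-$ and $x\mapsto\zeta_{ix}^+$ are injective for every $i$. For $I\subset[m]$, let $\mathcal P_I$ be the real polynomials in $(z_i)_{i\in I}$ of degree at most one in each variable. Define

$$\Phi f=(\omega_xf(\zeta_x))_{x\in[L]},\qquad U(I)=D\Phi\mathcal P_I\subset\mathbb R^L,\qquad u(I)=\dim U(I).$$

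The configuration is *ambiguous* if $0\ne U([m])\subset\ker\mathbf C$. In that case some $D\omega_x$ or $D\zeta_{ix}$ is nonzero, so $u(\{i_*\})>0$ for some student $i_*$. Deleting students other than $i_*$ preserves ambiguity.

*Lemma 3:* Suppose that no configuration of $m$ students is ambiguous. Then the following hold for models satisfying Assumption 1.

1. The law (1) determines the model, so $m^\star\le m$.
2. For finite alphabets, the map from $(w,p)$ to (1) has an injective differential.
3. For finite alphabets and each $i$, the matrix $\mathbf A_i$ with columns $w_xc_x\otimes\bigotimes_{j\ne i}p_{jx}$ has rank $L$.

*Proof:* Let $(w,p)\ne(w',p')$ have the same law. Choose bounded functions $\phi_i$ such that the means $a_{ix}=\int\phi_i\,dp_{ix}$ are distinct over $x$, the means $a'_{ix}=\int\phi_i\,dp'_{ix}$ are distinct over $x$, and $a_{ix}\ne a'_{ix}$ whenever $p_{ix}\neq p'_{ix}$. This excludes only finitely many proper subspaces of functions. Take $t=1$ and

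$$\omega_x=w_x+(w'_x-w_x)\varepsilon,\qquad \zeta_{ix}=a_{ix}+(a'_{ix}-a_{ix})\varepsilon.$$

Integrating $\prod_{i\in I}\phi_i$ against both laws, for every $I$, shows that this configuration is ambiguous.

For the second claim, let $(\dot w,\dot p)\neq0$ be a mass-preserving perturbation in the kernel of the differential. Use the same construction with $t=0$, replacing $w'-w$ and $p'-p$ by $\dot w$ and $\dot p$.

For the third, suppose that $\mathbf A_i\lambda=0$ with $\lambda\neq0$. Take $t=0$, $\omega=w$, $\zeta_{ix}=a_{ix}+\lambda_x\varepsilon$, and $\zeta_{jx}=a_{jx}$ for $j\ne i$. If $f,g$ do not involve $z_i$, then $D\Phi(f+z_ig)=(w_x\lambda_xg(a_x))_x\in\ker\mathbf C$. The configuration is again ambiguous. ∎

### B. Analysis

The first lemma is a Kruskal-type estimate.

*Lemma 4:* In an ambiguous configuration, $u(I)>0$ implies $u(I)\ge|I|/2$.

*Proof:* Suppose that $u(I)>0$ and $|I|\ge2u(I)+1$. The functionals $\tau_x(f)=(D\Phi f)_x$ on $\mathcal P_I$ span a space of dimension $u(I)$. Discard those that vanish. Each row of $\mathbf C^1$ gives a linear relation among the rest, so each remaining $x$ belongs to a circuit $\Gamma$, that is, a minimal dependent set. Write its relation as $\sum_{y\in\Gamma}\lambda_y\tau_y=0$, and note that $|I|\ge2|\Gamma|-1$.

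Let $t=0$. Reserve an index $i_0\in I$ with $D\zeta_{i_0x}\ne0$, if there is one. Using $2|\Gamma|-2$ other distinct indices, form

$$f=\prod_{y\in\Gamma\setminus\{x\}}(z_{i_y}-\zeta^-_{i_yy})(z_{j_y}-\zeta^-_{j_yy}).$$

Then $f(\zeta_y)=0$ for $y\in\Gamma\setminus\{x\}$, and $f(\zeta_x)$ is invertible. The relation gives $\tau_x(f)=0$. If $i_0$ exists, it also gives $\tau_x(z_{i_0}f)=0$, contrary to (2). Otherwise $\tau_x(g)=g(\zeta_x)D\omega_x$ for all $g\in\mathcal P_I$, so $\tau_x=0$, again a contradiction.

Let $t=1$. Now $\tau_y(f)=\omega_y^+f(\zeta_y^+)-\omega_y^-f(\zeta_y^-)$, with the points regarded in $\mathbb R^I$. At most $2|\Gamma|-1$ of the points $\zeta_y^\pm$, $y\in\Gamma$, differ from $\zeta_x^-$. In each coordinate, at most one of these agrees with $\zeta_x^-$. By Hall's theorem, they can be assigned distinct coordinates in which they differ from $\zeta_x^-$. A product of linear factors in those coordinates vanishes at all of them but not at $\zeta_x^-$. Applying the relation to this product gives $\pi(x)\in\Gamma$ with

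$$\zeta^+_{\pi(x)}=\zeta_x^-,\qquad \lambda_x\omega_x^-=\lambda_{\pi(x)}\omega^+_{\pi(x)}.$$

The first identity defines $\pi$ independently of $\Gamma$ and shows that it is injective, so $\pi$ permutes every circuit. The second identity therefore holds for every circuit relation, extended by zero, and hence for every relation. Thus $\omega_x^-c^1_x=\omega^+_{\pi(x)}c^1_{\pi(x)}$. The columns of $\mathbf C^1$ are distinct probability vectors, so $\pi(x)=x$ and $\omega_x^-=\omega_x^+$. Hence $\tau_x=0$, a contradiction. ∎

The next lemma is the part of Kronecker's reduction [12] that is needed here.

*Lemma 5:* Let $Z$ be an operator on a finite-dimensional space, $W$ a subspace, and $\Delta=\dim(W+ZW)-\dim W$. Then

$$W^{(k)}=\{v:v,Zv,\dots,Z^kv\in W\}$$

has codimension at most $k\Delta$ in $W$. Moreover, $W$ is the sum of a $Z$-invariant subspace and $\Delta$ chains, each of the form $\operatorname{span}(v,Zv,\dots,Z^kv)$.

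*Proof:* Put $Q_k=W^{(k)}/W^{(k+1)}$. Then $\dim Q_0=\Delta$, and $Z$ induces injections $Q_k\to Q_{k-1}$. This proves the first claim. The spaces $W^{(k)}$ stabilize at an invariant subspace. Choose representatives of a basis of the last nonzero $Q_k$, apply $Z$, complete to a basis of $Q_{k-1}$, and continue. Exactly $\Delta$ new vectors are introduced. ∎

The spaces $U(I)$ are too small to carry multiplication by $\zeta_i$, while $\Phi\mathcal P_I$ may be too large to count. We use an intermediate space. For $S\subset[L]$, let $V_S=R^S\oplus\mathbb R^{[L]\setminus S}$. Map $R^L$ to $V_S$ by keeping $\xi_x$ for $x\in S$ and only $D\xi_x$ elsewhere. The map $D$ remains defined on $V_S$. Let $W(I,S)$ be the image of $\Phi\mathcal P_I$, and put

$$S(J)=\{x:D\zeta_{ix}\ne0\text{ for some }i\in J\}.$$

Multiplication by $\zeta_i$ is well defined on $V_S$ once the coordinates in $S(\{i\})\setminus S$ are deleted.

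For each $J$, choose a linear form $g_J$ in $(z_i)_{i\in J}$ with $Dg_J(\zeta_x)\neq0$ on $S(J)$. If $I\cap J=\emptyset$, $f\in\mathcal P_I$, and $D\Phi f=0$, then (2) gives $(D\Phi(g_Jf))_x=(\Phi f)_x\,Dg_J(\zeta_x)$. Hence $D\Phi(g_Jf)$ determines $\Phi f$ on $S(J)$. Splitting $W(I,S(J))$ into the kernel and image of $D$ yields

$$\dim W(I,S(J))\le u(I)+\dim D\Phi(g_J\mathcal P_I).\tag{3}$$

If $J=J'\cup J''$, the same argument with both $g_{J'}$ and $g_{J''}$ yields

$$\dim W(I,S(J))\le u(I)+u(I\cup J')+u(I\cup J'').\tag{4}$$

*Theorem 6 (Main Result):* No configuration of $m\ge256\lceil L/\rho\rceil$ students is ambiguous, and

$$\frac{2L}{r}-1\le m^\star\le256\left\lceil\frac L\rho\right\rceil .$$

The lower bound holds without Assumption 2.

*Proof:* For the lower bound, take identical binary students with success probabilities $a_x$. The pair $(w,a)$ ranges over an open set of dimension $2L-1$. The law is determined by the joint distribution of the labels and the number of successes, hence by $r(m+1)-1$ numbers. A continuous injection cannot lower dimension, so $r(m+1)\ge2L$.

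For the upper bound, put $K=\lceil16L/\rho\rceil$ and suppose that a configuration of $16K$ students is ambiguous. Order them uniformly at random and split them into blocks $B_1,B_2$ of size $8K$. Fix $6K\le k<7K$. Let $I_1$ be the first $k$ students of $B_1$ and $i_1$ the next one. Set

$$\Xi_1=S(\{i_1\})\setminus S(B_2),$$
$$\Delta_1=\dim W(I_1\cup\{i_1\},S(B_2))-\dim W(I_1,S(B_2)).$$

Define $I_2,i_2,\Xi_2,\Delta_2$ by exchanging the blocks. Write $U=U(I_1\cup I_2)$ and $u=\dim U$.

*1) Parameters of one block:* Let $W_1$ be $W(I_1,S(B_2))$ with the coordinates in $\Xi_1$ deleted, and let $Z$ be multiplication by $\zeta_{i_1}$. Then $W_1+ZW_1$ is the corresponding projection of $W(I_1\cup\{i_1\},S(B_2))$. By Lemma 5, $W_1$ is the sum of an invariant subspace and at most $\Delta_1$ chains.

The operator $Z$ and each chain generator are specified by at most $2L$ real numbers each. All eigenvalues of $Z$ are real. Since $\zeta^-_{i_1x}$ and $\zeta^+_{i_1x}$ are each injective in $x$, every generalized eigenspace has dimension at most two. It also has a rational basis; for $t=1$, use $\varepsilon$ and $1-\varepsilon$. An invariant subspace is the sum of its intersections with these spaces, so it needs at most $L$ further numbers.

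Hence $W_1$ is defined over a field generated by at most $L(2\Delta_1+3)$ numbers. The analogous statement holds for $W_2$.

*2) Joining the blocks:* Let $f\in\mathcal P_{I_1}$, $g\in\mathcal P_{I_2}$, and $x\notin\Xi_1\cup\Xi_2$. Write $\xi=(\Phi f)_x$ and $\eta=(\Phi g)_x$. Then

$$(D\Phi(fg))_x=\begin{cases}D(\xi\eta/\omega_x),&x\in S(B_1)\cap S(B_2),\\ \eta^-D\xi/\omega_x^-,&x\in S(B_1)\setminus S(B_2),\\ \xi^-D\eta/\omega_x^-,&x\in S(B_2)\setminus S(B_1),\\ D\xi\,D\eta/D\omega_x,&\text{otherwise},\end{cases}$$

where the last expression is read as zero if $D\omega_x=0$. Indeed, $f(\zeta_x)$ is real off $S(B_1)$, and $g(\zeta_x)$ is real off $S(B_2)$.

Each expression is bilinear in the coordinates retained by $W_1$ and $W_2$, and the products $fg$ span $\mathcal P_{I_1\cup I_2}$. After adjoining the $2L$ coefficients of $\omega$, we therefore obtain a field over which the projection of $U$ off $\Xi_1\cup\Xi_2$ is defined. Lift a basis of this projection to $U$, complete it by vectors that project to zero, and adjoin the missing coordinates. Then $U$ is defined over a field $F$ with

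$$\operatorname{trdeg}F\le L(2\Delta_1+2\Delta_2+8)+(|\Xi_1|+|\Xi_2|)u.$$

Every row of $\mathbf G$ lies in $U^\perp$, which is defined over $F$ and has dimension $L-u$. Assumption 2 gives $\rho L\le\operatorname{trdeg}F+\rho(L-u)$. Thus

$$(\rho-|\Xi_1|-|\Xi_2|)\,u\le L(2\Delta_1+2\Delta_2+8).\tag{5}$$

*3) Averaging:* Given $I_1$ and $I_2$, the student $i_1$ and the more than $K$ members of $B_2\setminus I_2$ are exchangeable. If $x\in\Xi_1$, then $i_1$ is the only one of them with $D\zeta_{ix}\ne0$. Hence $\mathbb E[\,|\Xi_1|\mid I_1,I_2]\le L/K$, and likewise for $\Xi_2$.

Let $\bar u$ be the mean of $u(I)$ over sets of $12K$ students. Such a set contains $i_*$ with probability $3/4$, so Lemma 4 gives $\bar u\ge9K/2$. Also $\mathbb Eu\ge\bar u$, because $2k\ge12K$.

The sum of $\Delta_1$ over $k$ telescopes to at most $\dim W(B_1,S(B_2))$. By (4), applied to the two halves of $B_2$, this has mean at most $3\bar u$. The same holds for $\Delta_2$. Averaging (5) over the ordering and the $K$ values of $k$ gives

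$$\Big(\rho-\frac{2L}K\Big)\bar u\le\frac{12L\bar u}{K}+8L\le\Big(12+\frac{16}9\Big)\frac{L\bar u}K .$$

Hence $\rho<16L/K$, contrary to the choice of $K$. Lemma 3 completes the proof. ∎

*Remark 7 (Unsynchronized Instructors):* The upper bound uses only the inclusions $U([m])\subset\ker\mathbf C^s$. It therefore needs only the joint law of the class with each instructor separately. The instructors may report at different times or be dependent on one another.

### C. Joint Use of Multiple Instructors

For one instructor, Theorem 6 is sharp up to a constant. For several, $r$ can be exponentially larger than $\rho$. The entries of $\mathbf C$ are then far from algebraically independent, and the following lemma takes the place of that property.

*Lemma 8:* Let $F\subset\mathbb R$ be a field with $\operatorname{trdeg}(F(c_x)/F)\ge\rho-k$. Every subspace defined over $F$ that contains $c_x$ has dimension at least $2^{-k}r$. In particular, any $r$ or fewer columns of $\mathbf C$ are linearly independent.

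*Proof:* Choose a transcendence basis among the entries of column $x$ of $\mathbf G$. Say that it contains $r_s-1-k_s$ entries of instructor $s$, so $\sum_sk_s\le k$. Form all products that take, for each $s$, either $1$ or one of these entries. They are linearly independent over $F$, and each is a sum of entries of $c_x$. Their number is $\prod_s(r_s-k_s)\ge2^{-k}r$.

On the other hand, if $c_x$ is a real combination of $b$ vectors over $F$, then its entries lie in the $F$-span of the $b$ coefficients. This proves the first claim. For the second, take $k=0$ and let $F$ be generated by the other columns. ∎

*Theorem 9 (Multiple Instructors):* No configuration of $m\ge2^{18}\lceil L/r\rceil\lceil\log_2(2L)\rceil$ students is ambiguous. Hence $m^\star=O(\lceil L/r\rceil\log L)$.

*Proof:* Suppose that a configuration with exactly this number of students is ambiguous. Lemma 4 gives $m\le2L$, which forces $r>2^{17}$. Put $\nu=m/2$ and $\ell=2^{14}\lceil L/r\rceil$.

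*1) Extracting a long chain:* Starting from $i_*$, build a set $J$ of $\nu$ students, each time adding one that enlarges $S(J)$ most. Put $S=S(J)$ and number the other students $1,\dots,\nu$. By the greedy choice, each of them satisfies

$$|S(\{i\})\setminus S|\le L/(\nu-1)\le r/512.$$

For $0\le j\le\nu$, let $W_j$ be the image of $\Phi(\mathcal P_{[j]}+g_J\mathcal P_{[j]})$ in $V_S$. Multiplication by $g_J(\zeta)$ is defined on $V_S$, so (3) gives

$$\dim W_j\le2\dim W([j],S)\le4\dim DW_j.$$

We have $W_0\ne0$, since $i_*\in J$, and $\dim W_\nu\le2L$. Some $j<\nu$ must satisfy

$$\dim W_{j+1}-\dim W_j<\frac{\dim W_j}{4\ell}.$$

Otherwise the dimension would double every $4\ell$ steps, which is impossible because $\nu=8\ell\lceil\log_2(2L)\rceil$.

Put $i=j+1$ and delete the coordinates $\Xi=S(\{i\})\setminus S$ from $W_j$, obtaining $W$. Since $DW_j\subset\ker\mathbf C$ and $|\Xi|\le r$, Lemma 8 gives $\dim DW=\dim DW_j$. Apply Lemma 5 with $Z$ equal to multiplication by $\zeta_i$. The codimension of $W^{(\ell)}$ is less than $\dim W_j/4\le\dim DW$, so some $v\in W^{(\ell)}$ has $Dv\ne0$.

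Lift each coordinate of $v$ to $R$, and put

$$\sigma_x=\big(D(v_x\zeta_{ix}^{\,k})\big)_{k=0}^{\ell}\in\mathbb R^{\ell+1},\qquad N=\{x\notin\Xi:\sigma_x\ne0\}\ne\emptyset.$$

Each $DZ^kv$, $k\le\ell$, extends to a vector in $\ker\mathbf C$. With $H_0=\operatorname{span}\{c_y:y\in\Xi\}$, it follows that

$$\sum_{x\in N}\sigma_x\otimes c_x\in E_0:=\mathbb R^{\ell+1}\otimes H_0.\tag{6}$$

*2) Differentiating the relation:* Let $F_0$ be generated by the $c_y$, $y\in\Xi$, and the $4|N|$ coefficients of $v_x,\zeta_{ix}$, $x\in N$. For $x\in N$, put

$$F_x=F_0(c_y:y\in N,\ y<x),\qquad k_x=\rho-\operatorname{trdeg}(F_x(c_x)/F_x).$$

By Assumption 2, the field $F_0(c_x:x\in N)$ has transcendence degree at least $(\rho-4)|N|$ over $F_0$. Hence $\sum_xk_x\le4|N|$.

Let $\mathbf J_x$ be the Jacobian of $c_x$ with respect to column $x$ of $\mathbf G$, and let $T_x$ be its range. Apply an $F_0$-derivation to (6). Its values on the columns of $\mathbf G$ indexed by $N$ form a vector in the kernel of

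$$\mathbb R^{\rho|N|}\ni(\theta_x)_{x\in N}\longmapsto\sum_x\sigma_x\otimes\mathbf J_x\theta_x\pmod{E_0}.$$

Distinct derivations give distinct vectors, so this kernel has dimension at least $(\rho-4)|N|$. Thus $E=E_0+\sum_{x\in N}\sigma_x\otimes T_x$ satisfies

$$\dim(E/E_0)\le4|N|.\tag{7}$$

*3) Large subspaces of $E$:* For $x\in N$, define

$$H_x=\Big\{\eta:\sigma_x\otimes\eta\in E_0+\sum_{y\in N,\,y<x}\sigma_y\otimes T_y\Big\},\qquad e_x=\dim\frac{T_x+H_x}{H_x}.$$

The space $H_x$ contains $H_0$ and is defined over $F_x$. Also $\sum_xe_x=\dim(E/E_0)\le4|N|$. Call $x$ *good* if $k_x+e_x\le8$. At least $|N|/9$ states are good.

For a good $x$, let $\Pi$ be a matrix over $F_x$ with kernel $H_x$, and put $F'=F_x(\Pi c_x)$. An $F_x$-derivation of $F'$ is determined by its value on $\Pi c_x$. Extending it to $F_x(c_x)$ shows that this value lies in $\Pi T_x$. Hence $\operatorname{trdeg}(F'/F_x)\le e_x$, and so $\operatorname{trdeg}(F'(c_x)/F')\ge\rho-8$.

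The space $H_x+\mathbb Rc_x=\Pi^{-1}(\mathbb R\Pi c_x)$ is defined over $F'$. Lemma 8 gives

$$\dim(H_x/H_0)\ge\frac r{256}-1-\frac r{512}\ge\frac r{1024}.$$

*4) Contradiction:* As a functional on polynomials of degree at most $\ell$, $\sigma_x$ factors through reduction modulo $(z-\zeta_{ix}^-)(z-\zeta_{ix}^+)$. Each of these quadratics shares a root with at most two others. We can therefore select

$$b=\min\{\lceil|N|/27\rceil,\ \ell/2\}$$

good states whose quadratics are pairwise coprime. By the Chinese remainder theorem, their $\sigma_x$ are linearly independent. Since $E$ contains every $\sigma_x\otimes H_x$, (7) gives $br/1024\le4|N|$.

If $b\ge|N|/27$, this forces $r\le110592<2^{17}$. If $b=\ell/2$, it forces $8L\le4|N|$. Both are impossible. ∎

From now on, $m_0$ denotes the smaller of the sufficient numbers of students in Theorems 6 and 9.

### D. Instructors of Unknown Performance

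Estimating the instructors' performance is among the problems left open in [1]. The next theorem assumes no knowledge of any sensor.

*Theorem 10:* Split the instructors into two nonempty teams, and let $m_1,m_2$ be their values of $m_0$. Suppose that $m\ge m_1+m_2-1$ and Assumption 1 holds. Then (1) determines the prior, all confusion matrices, and all measurement models up to a permutation of the states. Uniqueness holds among all $L$-state models of the form (1).

*Proof:* Given a competing model, quantize each student by a finite partition that keeps any two distinct laws among its $2L$ conditional laws distinct. Group the sensors into three variables:

- the first team with students $1,\dots,m_1-1$;
- the second team with students $m_1+1,\dots,m$;
- student $m_1$.

By the third part of Lemma 3, the first two variables have conditional probability matrices of rank $L$. The third has distinct stochastic columns, hence Kruskal rank at least two. Kruskal's theorem (Appendix) matches the two decompositions up to permutation and scaling. Column sums fix the scaling, and marginalization recovers each sensor. By the choice of partitions, the unquantized laws also agree. ∎

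In particular, $M\ge2$ uncalibrated binary instructors need only $O(\lceil L2^{-M/2}\rceil\log L)$ students. Up to a logarithmic factor, this connects the worst-case regime of [4], [5] with the generic regime of [9].

### E. Recursive Density Estimation

Let $\mathbf C$ be known again. By Lemma 3, the instructors and classmates of a student together form an instructor of full column rank. Once its confusion matrix has been estimated, the inversion method of [1] applies.

*Theorem 11:* Let $m\ge m_0$. Suppose that the $p_{ix}$ are densities on $\mathbb R^d$, supported in $[0,1]^d$, that lie in a fixed Hölder ball of order $\beta>0$. Suppose also that, for some $\gamma>0$, we have $w_x\ge\gamma$ and $\|p_{ix}-p_{ix'}\|_1\ge\gamma$ for $x\ne x'$. Then, from $n$ independent observations, the estimator (8)–(9) satisfies

$$\sup_y\mathbb E\,|\hat p^{\,n}_{ix}(y)-p_{ix}(y)|^2=O\big(n^{-2\beta/(2\beta+d)}\big),$$

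uniformly over such models. This is the classical optimal rate for true labels [15].

*Proof:* By equicontinuity, there is a fixed finite grid on which the quantized laws of each student remain $\gamma/2$ apart in $\ell_1$. Let $\Theta$ be the compact set of all models on this grid with that separation and with $w_x\ge\gamma$. Let $\mu(\theta)$ be the law (1) of $\theta\in\Theta$.

There is $\kappa>0$ such that $\|\mu(\theta)-\mu(\theta')\|\ge\kappa\|\theta-\theta'\|$ on $\Theta$. Otherwise, a convergent subsequence of violating pairs would give either two models with the same law or a nonzero vector in the kernel of the differential. Lemma 3 excludes both.

Let $\hat\theta_n\in\Theta$ minimize the distance from $\mu(\cdot)$ to the running cell frequencies. The triangle inequality gives $\mathbb E\|\hat\theta_n-\theta\|^2=O(1/n)$.

Let $\widetilde X_i$ consist of the instructors' labels and the grid cells of the students other than $i$. The joint density of $(\widetilde X_i,Y_i)$ is the vector $q_i(y)=\mathbf A_i(\theta)p_i(y)$, where $p_i=(p_{ix})_x$. Take a bounded, compactly supported kernel $\mathcal K$ of integral one whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. With $h_n=n^{-1/(2\beta+d)}$, update

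$$\hat q^{\,n}_{ij}(y)=\frac{n-1}{n}\,\hat q^{\,n-1}_{ij}(y)+\frac{\mathbf 1\{\widetilde X_i^n=j\}}{nh_n^d}\,\mathcal K\!\left(\frac{y-Y_i^n}{h_n}\right),\tag{8}$$

$$\hat p_i^{\,n}(y)=\mathbf B_i(\hat\theta_n)\,\hat q_i^{\,n}(y),\qquad\mathbf B_i=(\mathbf A_i^{\mathrm T}\mathbf A_i)^{-1}\mathbf A_i^{\mathrm T}.\tag{9}$$

The bias of (8) is $O(n^{-1}\sum_{k\le n}h_k^\beta)$, and its variance is $O(n^{-2}\sum_{k\le n}h_k^{-d})$. Its mean squared error therefore has the stated order. By Lemma 3, $\mathbf B_i$ is smooth near $\Theta$, hence bounded and Lipschitz on $\Theta$. The claim follows from

$$\hat p_i^{\,n}-p_i=\mathbf B_i(\hat\theta_n)(\hat q_i^{\,n}-q_i)+\big(\mathbf B_i(\hat\theta_n)-\mathbf B_i(\theta)\big)q_i .\qquad∎$$

## IV. Examples and Discussion

The following examples use identical binary students with distinct success probabilities $a_x\in(0,1)$.

*1) Rank conditions cannot replace Assumption 2:* Let one instructor report a binomial variable with parameters $r-1$ and $a_x$, where $r\le L$. Any $r$ of its columns are independent, as for a generic instructor. If $m\le L-r$, there is $\lambda\ne0$ with $\sum_x\lambda_xa_x^k=0$ for $0\le k\le r+m-2$. Changing the first student's probabilities to $a_x+\delta\lambda_x/w_x$, for small $\delta$, leaves (1) unchanged. Hence $m^\star\ge L-r+1$.

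*2) One uncalibrated instructor is not enough:* Let $\mathbf C$ be positive, $\mathbf P=\mathbf C\operatorname{diag}(w)$, and $\mathbf V(a)=(a_x^k)_{x\in[L],\,0\le k<L}$. For $a'\ne a$ close to $a$, the matrix

$$\mathbf P'=\mathbf P\,\mathbf V(a)\mathbf V(a')^{-1}$$

is a positive joint law of label and state. It satisfies $\mathbf P'\mathbf V(a')=\mathbf P\mathbf V(a)$, so $(\mathbf P',a')$ and $(\mathbf P,a)$ give the same observations whenever $m<L$. This happens even if $\mathbf C$ is invertible.

*3) The order for two uncalibrated instructors is optimal:* If each has $r_1$ labels, then $(\mathbf C^1,\mathbf C^2,w,a)$ has $2Lr_1-1$ parameters, while the law has at most $r_1^2(m+1)-1$. Suppose that $m<2L/r_1-1$. The polynomial map from parameters to laws has constant rank on an open set of full measure, and its fibers there have positive dimension. Thus almost every pair of instructors fails on some class.

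## V. Summary and Conclusion

For a class of sensors, the invertibility condition of [1] is replaced by a size condition: for almost every instructor, the number of labels times the number of students must be of the order of the number of states. Under this condition, every class that separates the states can be trained, at the convergence rate of learning from true labels. The following questions remain open.

1. *The logarithmic factor:* It is not known whether it can be removed from Theorem 9.
2. *Sharp constants:* For one instructor and large $L$, the present constant improves on $2L-r$ only when $r$ exceeds about 130.
3. *Dependence on the number of states:* The constant in Theorem 11 comes from compactness. No bound is given on its growth with $L$, or on the cost of computing $\hat\theta_n$.

## Appendix

*Fields* [16, Ch. VIII]: A subspace of $\mathbb R^k$ is *defined over* a subfield $F\subset\mathbb R$ if it is spanned by vectors with entries in $F$. This property is preserved by sums, orthogonal complements, and images and preimages under matrices over $F$. Transcendence degree, written trdeg and taken over $\mathbb Q$ by default, is additive in towers. Adjoining $k$ numbers raises it by at most $k$. If $F'\subset\mathbb R$ is finitely generated over $F$, the derivations $F'\to\mathbb R$ that vanish on $F$ form a real vector space of dimension $\operatorname{trdeg}(F'/F)$. Each of them extends to any finitely generated extension of $F'$ in $\mathbb R$.

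*Theorem 12 (Kruskal [2]):* The Kruskal rank of a matrix is the largest $k$ such that every $k$ columns are independent. Suppose that a three-way tensor is a sum of $L$ product terms whose factor matrices have Kruskal ranks summing to at least $2L+2$. Then every decomposition into $L$ product terms agrees with it up to permutation and rescaling of the factors.
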